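# Dual Q-DM Solves Adversarial Imitation Learning: A Proof by Changing One Reward Entry

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual Q-DM, introduced by Xu et al. (2026), imitates an expert by maximizing one objective over Q-functions under Bellman constraints. Their main theorem says that the resulting softmax policy solves maximum entropy adversarial imitation learning (AIL). The existing proof moves to occupancy measures, uses the concavity of entropy in those variables, and applies a minimax theorem. We give a direct proof that needs none of these steps. A telescoping sum shows that the Dual Q-DM objective lies below the AIL objective, term by term. If the bound is not tight at the learned policy, a small change to one entry of the implicit reward improves the Q-function. The argument uses only Gibbs' inequality and continuity, and it covers both episodic and discounted problems. It also shows which Bellman constraints must be active, a question that previously needed a separate analysis.

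## 1 Introduction

Imitation learning (IL) seeks a good policy from expert trajectories when rewards are not observed. Behavioral cloning fits the expert's actions directly, and its error can grow quadratically in the horizon (Ross & Bagnell, 2010). Adversarial imitation learning (AIL) matches state-action distributions (Ho & Ermon, 2016). This improves the dependence on the horizon (Xu et al., 2020), at the price of a game between a policy and a reward.

Xu et al. (2026) remove the game. Their method, Dual Q-DM, is a constrained maximization over Q-functions, and their main result (Theorem 2 there) states that it returns the AIL policy. The proof first passes to a program over reward-value pairs, and then to a max-min problem through the theory of maximum entropy reinforcement learning (RL). It next replaces policies by occupancy measures, in which the entropy is concave, and concludes with the minimax theorem of Sion (1958).

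The shortest alternative that we know combines Proposition 3.2 of Ho & Ermon (2016) with the change of variables of Garg et al. (2021). That proposition rests on the same saddle-point argument (Table 1).

**Table 1.** Ingredients of proofs that Dual Q-DM solves AIL.

| Proof | Optimality theory of maximum entropy RL | Correspondence between policies and the flow polytope | Concavity of entropy in the occupancy | Minimax theorem |
|---|---|---|---|---|
| Ho & Ermon (2016) with Garg et al. (2021) | used | used | used | used |
| Xu et al. (2026) | used | used | used | used |
| This paper | replaced by Lemma 1 and Gibbs' inequality | not used | not used | not used |

> **Question.** Can the optimality of the Dual Q-DM policy be checked directly, without first producing a saddle point?

### 1.1 Our Contribution

We answer this question with a short, self-contained proof of the theorem (Theorem 1). We first write the Dual Q-DM objective as a reward gap plus a log-likelihood, measured on the rollouts of an arbitrary policy (Lemma 1). The freedom to choose that policy is then used in two ways. Choosing a competing policy gives a lower bound on its AIL objective. Choosing the policy obtained after changing one reward entry shows that this bound is attained.

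The proof takes no derivatives and introduces no auxiliary optimization problem. Its middle step also yields the constraint saturation on which Xu et al. base their analysis of value flow (Corollary 1). Appendix B treats the discounted version, their Theorem 4. We do not revisit their separate results on IQ-Learn or on generalization.

## 2 Preliminaries

**Markov Decision Process.** We use the tabular setting of Xu et al. (2026), with action set $\mathcal A$, horizon $H$, initial distribution $\rho$ and transition kernel $P$. The state space is a disjoint union $\mathcal S=\mathcal S_1\cup\dots\cup\mathcal S_H$, where $\mathcal S_h$ consists of the states reachable at step $h$. For $V:\mathcal S\to\mathbb R$, put $(PV)(s,a)=\sum_{s'}P(s'|s,a)V(s')$, with $PV=0$ on the last layer.

For a policy $\pi$, let $d^\pi_h$ be the law of $(s_h,a_h)$. Since the layers are disjoint, these laws form a single function $d^\pi$ on pairs $x=(s,a)$. Each $d^\pi(x)$ is a polynomial in the entries of $\pi$. We write $\langle f,g\rangle=\sum_x f(x)g(x)$ and $u_+=\max\{u,0\}$, and we set $0\log0=0$.

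**Adversarial Imitation Learning.** Let $\widehat d_h$ be the empirical law of $(s_h,a_h)$ in the demonstrations, and combine these laws into $\widehat d$ in the same way. AIL minimizes, over all policies,

$$
F(\pi)=\sum_{h=1}^H\Big(D_{\rm TV}(\widehat d_h,d_h^\pi)-\overline{\mathcal H}(d_h^\pi)\Big),
\qquad
\overline{\mathcal H}(d_h^\pi)=\mathbb E_{(s,a)\sim d_h^\pi}[-\log\pi(a|s)].
$$

For probability vectors, $D_{\rm TV}(p,q)=\sum_x(p(x)-q(x))_+$. Hence

$$
F(\pi)=\sum_x\big(\widehat d(x)-d^\pi(x)\big)_+ +\langle d^\pi,\log\pi\rangle. \tag{1}
$$

**Gibbs' Inequality.** For any policy $\pi$ and any strictly positive policy $\pi'$,

$$
\langle d^\pi,\log\pi'\rangle\le\langle d^\pi,\log\pi\rangle. \tag{2}
$$

Indeed, the right side minus the left is $\sum_h\mathbb E_\pi\big[\mathrm{KL}(\pi(\cdot|s_h)\,\|\,\pi'(\cdot|s_h))\big]$. Equality holds exactly when the two policies agree at every state that $\pi$ visits with positive probability.

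## 3 Revisiting Dual Q-DM

### 3.1 An Introduction to Dual Q-DM

A function $Q:\mathcal S\times\mathcal A\to\mathbb R$ determines a value, a softmax policy and an implicit reward:

$$
V_Q(s)=\log\sum_a e^{Q(s,a)},\qquad
\pi_Q(a|s)=e^{Q(s,a)-V_Q(s)},\qquad
r_Q=Q-PV_Q.
$$

In this notation, Dual Q-DM is the program

$$
\max_Q\ L(Q):=\langle\widehat d,r_Q\rangle-\mathbb E_{s_1\sim\rho}[V_Q(s_1)]
\qquad\text{s.t.}\quad 0\le r_Q\le1. \tag{3}
$$

The inequalities are the *Bellman constraints*. We call $Q$ *feasible* if it satisfies them.

### 3.2 The Objective Is a Reward Gap Plus a Log-Likelihood

The following identity puts $L$ in the same shape as (1).

**Lemma 1.** *For every $Q$ and every policy $\pi$,*

$$
L(Q)=\langle\widehat d-d^\pi,r_Q\rangle+\langle d^\pi,\log\pi_Q\rangle. \tag{4}
$$

*Proof.* By definition, $r_Q(s,a)-\log\pi_Q(a|s)=V_Q(s)-(PV_Q)(s,a)$. With the convention $V_Q(s_{H+1})=0$, this gives

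$$
\langle d^\pi,r_Q-\log\pi_Q\rangle
=\sum_{h=1}^H\mathbb E_\pi\big[V_Q(s_h)-V_Q(s_{h+1})\big]
=\mathbb E_{s_1\sim\rho}[V_Q(s_1)].
$$

Substitute this into (3). ∎

**Remark 1.** The telescoping sum is standard (see Section 5). Xu et al. apply it along the demonstrations to compare IQ-Learn with behavioral cloning. We apply it along the rollouts of a policy of our choice.

## 4 Equivalence with AIL via a One-Entry Perturbation

### 4.1 The Equivalence Theorem

**Theorem 1** (Xu et al., 2026, Theorem 2). *Let $\widetilde Q$ be any optimal solution of (3). Then $\widetilde\pi=\pi_{\widetilde Q}$ is the unique minimizer of $F$, and $F(\widetilde\pi)=L(\widetilde Q)$.*

*Proof.* Write $\widetilde r=r_{\widetilde Q}$ and $z=\widehat d-d^{\widetilde\pi}$.

**Step I: A Lower Bound.** Compare (4) with (1). The first terms are ordered because $ur\le u_+$ for $r\in[0,1]$, and the second terms are ordered by (2). Thus

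$$
L(Q)\le F(\pi)\qquad\text{for every feasible }Q\text{ and every }\pi. \tag{5}
$$

**Step II: Changing One Reward Entry.** We claim that, for every pair $x$,

$$
z(x)>0\ \Rightarrow\ \widetilde r(x)=1,
\qquad
z(x)<0\ \Rightarrow\ \widetilde r(x)=0. \tag{6}
$$

Suppose this fails at $x$, and let $\mathbf 1_x$ be the indicator of $x$. Define $Q_\varepsilon$ on layers $H,H-1,\dots,1$ in turn by

$$
Q_\varepsilon=\widetilde r+\varepsilon\mathbf 1_x+PV_{Q_\varepsilon}, \tag{7}
$$

and put $\pi_\varepsilon=\pi_{Q_\varepsilon}$. Then $r_{Q_\varepsilon}=\widetilde r+\varepsilon\mathbf 1_x$ and $Q_0=\widetilde Q$. Moreover $Q_\varepsilon$, and hence $d^{\pi_\varepsilon}$, is continuous in $\varepsilon$.

Take a sufficiently small $\varepsilon\ne0$ with the sign of $z(x)$. Because (6) fails at $x$, the function $Q_\varepsilon$ is feasible. By continuity, $\widehat d(x)-d^{\pi_\varepsilon}(x)$ still has the sign of $z(x)$. Now apply (4) to both $Q_\varepsilon$ and $\widetilde Q$, with the same policy $\pi_\varepsilon$, and subtract:

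$$
L(Q_\varepsilon)-L(\widetilde Q)
=\underbrace{\varepsilon\big(\widehat d(x)-d^{\pi_\varepsilon}(x)\big)}_{>0}
+\underbrace{\langle d^{\pi_\varepsilon},\log\pi_\varepsilon-\log\widetilde\pi\rangle}_{\ge0\text{ by (2)}}>0.
$$

This contradicts the optimality of $\widetilde Q$, so (6) holds.

**Step III: The Bound Is Attained.** By (6), $\langle z,\widetilde r\rangle=\sum_x z(x)_+$. So (4), with $Q=\widetilde Q$ and $\pi=\widetilde\pi$, reads $L(\widetilde Q)=F(\widetilde\pi)$. By (5), $\widetilde\pi$ minimizes $F$.

For uniqueness, let $\pi$ be any minimizer. Then $F(\pi)=L(\widetilde Q)$, so the use of (2) in Step I is tight and $\pi$ agrees with $\widetilde\pi$ at every state that $\pi$ visits. Induction on $h$ gives $d_h^\pi=d_h^{\widetilde\pi}$. The strictly positive policy $\widetilde\pi$ visits every state, so $\pi=\widetilde\pi$. ∎

**Remark 2.** An optimal solution exists. The backward recursion $Q=r+PV_Q$ maps the cube $[0,1]^{\mathcal S\times\mathcal A}$ continuously onto the feasible set, which is therefore compact.

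**Remark 3.** Step II compares $\widetilde Q$ only with nearby feasible points. Every local maximizer of (3) therefore satisfies $L(Q)=F(\pi_Q)$, and is a global maximizer by (5).

**Remark 4.** For an entropy coefficient $\alpha>0$, take $V_Q=\alpha\log\sum_a e^{Q/\alpha}$ and $\pi_Q=e^{(Q-V_Q)/\alpha}$. The logarithmic terms of (1) and (4) are both multiplied by $\alpha$, and the proof is unchanged.

### 4.2 Which Bellman Constraints Are Active

The value flow analysis of Xu et al. starts from a description of the active constraints, their Lemma 1. They prove it separately from the equivalence theorem, using two auxiliary lemmas. Here it follows from (6).

**Corollary 1.** *Let $\widetilde Q$ be an optimal solution of (3).*

1. *Every undemonstrated pair $x$ has $r_{\widetilde Q}(x)=0$.*
2. *Every layer that contains an undemonstrated pair also contains a demonstrated pair $x$ with $r_{\widetilde Q}(x)=1$.*

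Appendix A.1 gives the proof.

**Remark 5.** Xu et al. state the second conclusion for all layers, but some hypothesis is needed (Appendix A.2). Ours holds whenever the expert is deterministic and $|\mathcal A|\ge2$, which covers their application.

> **Takeaway.** At an optimum, the implicit reward is 1 on pairs that the learner visits less often than the demonstrations do, and 0 on pairs that it visits more often. The reward gap then equals the total variation term, and the two objectives meet.

## 5 Related Work

**Duality in Imitation Learning.** Theorem 1 is due to Xu et al. (2026), and our contribution is the proof. The closest earlier result is Proposition 3.2 of Ho & Ermon (2016), which identifies RL after regularized inverse RL with occupancy matching. Garg et al. (2021) carry that saddle-point formulation over to Q-functions. These arguments use the policy-occupancy correspondence (Syed et al., 2008) and the concavity of causal entropy (Ho & Ermon, 2016, Lemma 3.1). With one state and $H=1$, the theorem is a case of regularized maximum entropy duality (Dudík et al., 2007).

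**Telescoping Identities.** Lemma 1 rearranges a known identity. The telescoping sum appears in Kostrikov et al. (2020) and Garg et al. (2021). Equivalent forms include the soft suboptimality formula of Mei et al. (2020) and the expectation of the return decomposition that Schlaginhaufen & Kamgarpour (2026) use to compare inverse RL with maximum likelihood.

**Perturbation Arguments.** Step II adapts a classical device: perturb an optimizer, evaluate at the best response to the perturbed point, and use continuity. It appears in the work of Danskin (1967) and in elementary existence proofs for saddle points (Ekeland & Temam, 1976, Chapter VI). Della Pietra et al. (1997) likewise prove maximum entropy duality through a perturbation and a relative entropy identity. In our setting the response $\pi_\varepsilon$ is explicit and the rewards form a cube, so continuity is immediate and one coordinate suffices.

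One can also obtain (6) from the fact that the gradient of $L$ with respect to the reward is $\widehat d-d^{\pi_Q}$ (Ziebart et al., 2010; Gleave & Toyer, 2022). Xu et al. use this formula for undemonstrated pairs in their Lemma 1. Step II avoids both proving differentiability and computing the gradient.

## 6 Conclusion

The equivalence of Dual Q-DM and AIL follows from one telescoping identity, Gibbs' inequality and a change to a single reward entry. The proof shows that the Bellman constraints play two roles. They keep the implicit reward in $[0,1]$, which makes the Dual Q-DM objective a lower bound on the AIL objective. They also let each reward entry move independently within that interval, which makes the bound tight.

## A Omitted Results in Section 4

### A.1 Proof of Corollary 1

Every state is reachable and $\widetilde\pi$ is strictly positive, so $d^{\widetilde\pi}>0$ everywhere. An undemonstrated pair $x$ therefore has $z(x)<0$, and (6) gives $\widetilde r(x)=0$.

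The entries of $z$ sum to zero on each layer. Hence the layer of such an $x$ contains a pair $y$ with $z(y)>0$. This pair has $\widehat d(y)>0$, so it is demonstrated, and (6) gives $\widetilde r(y)=1$. ∎

### A.2 An Example with No Active Constraint

Take $H=1$, one state and two actions, each demonstrated once. For $Q=(q_1,q_2)$, the AM-GM inequality gives

$$
L(Q)=\tfrac12(q_1+q_2)-\log(e^{q_1}+e^{q_2})\le-\log2,
$$

with equality when $q_1=q_2$. Thus $Q=(\tfrac12,\tfrac12)$ is optimal, although $r_Q=Q$ never equals 1.

## B Extension to the Infinite-Horizon Setting

Let $\mathcal S$ be finite and no longer layered, and fix $\gamma\in(0,1)$. Policies are stationary, and $\widehat d$ is a probability distribution on $\mathcal S\times\mathcal A$. Keep the definitions of $V_Q$ and $\pi_Q$, and set

$$
d^\pi(x)=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\,\mathbb P^\pi\big((s_t,a_t)=x\big),
\qquad
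r_Q=Q-\gamma PV_Q,
$$

$$
F(\pi)=D_{\rm TV}(\widehat d,d^\pi)-\overline{\mathcal H}(d^\pi),
\qquad
L(Q)=\langle\widehat d,r_Q\rangle-(1-\gamma)\,\mathbb E_{s_1\sim\rho}[V_Q(s_1)].
$$

**Theorem 2** (Xu et al., 2026, Theorem 4). *If $\widetilde Q$ maximizes $L$ subject to $0\le r_Q\le1$, then $\pi_{\widetilde Q}$ minimizes $F$. Every minimizer agrees with $\pi_{\widetilde Q}$ on all reachable states.*

*Proof.* Formulas (1) and (2) hold as before. So does (4), because

$$
\langle d^\pi,r_Q-\log\pi_Q\rangle
=(1-\gamma)\sum_{t\ge1}\mathbb E_\pi\big[\gamma^{t-1}V_Q(s_t)-\gamma^tV_Q(s_{t+1})\big]
=(1-\gamma)\,\mathbb E_{s_1\sim\rho}[V_Q(s_1)].
$$

It remains to replace the recursion (7). Since $\|V_Q-V_{Q'}\|_\infty\le\|Q-Q'\|_\infty$, the map $Q\mapsto\widetilde r+\varepsilon\mathbf 1_x+\gamma PV_Q$ is a $\gamma$-contraction. Its fixed point $Q_\varepsilon$ satisfies $r_{Q_\varepsilon}=\widetilde r+\varepsilon\mathbf 1_x$ and

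$$
\|Q_\varepsilon-\widetilde Q\|_\infty\le|\varepsilon|+\gamma\|Q_\varepsilon-\widetilde Q\|_\infty.
$$

Hence $Q_\varepsilon\to\widetilde Q$ as $\varepsilon\to0$. Also, $d^\pi$ is continuous in $\pi$, being a uniformly convergent series of polynomials.

Steps I–III now apply as written. In the uniqueness argument the induction runs over $t$, and the strictly positive policy $\pi_{\widetilde Q}$ visits exactly the reachable states. ∎
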